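# Operator Monotone Functions and the Simultaneous Minimization of Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nock and Nielsen (2009) gave one algorithm that minimizes any of their permissible surrogates. Bateni et al. (2026) showed that, for losses of this kind, one linear separator matches all the optima at once after a monotone recalibration. We ask which other surrogates have this property, among the positive, decreasing margin losses with a continuous positive second derivative. Each such loss has a link $f$ and a total weight $\kappa$. We prove that two of them can be minimized together, on every sample and over every convex set of classifiers, if and only if $\kappa_0/\kappa_1=g(f_1'/f_0')$ for a positive *operator monotone* function $g$ on $(0,\infty)$. For unconstrained linear separators, operator monotonicity remains necessary on the range of $f_1'/f_0'$. A family whose links are rich enough can be minimized by one classifier exactly when its total weights are proportional. The smooth permissible surrogates form one maximal family of this kind, and the loss of AdaBoost belongs to another.

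**Index Terms**—Surrogate losses, linear separators, boosting, omniprediction, operator monotone functions.

## 1 INTRODUCTION

A real-valued classifier is usually fitted by minimizing a convex surrogate of its empirical risk. Many surrogates are classification calibrated [1], so that they lead to the same decisions when the classifier is unrestricted. Over a restricted set, such as linear separators, their minimizers differ. One would like to know when this reflects a real conflict between the surrogates, and when a single classifier could have satisfied all of them.

Nock and Nielsen [2] isolated the *permissible* surrogates, gave universal algorithms to minimize them, and argued that all of them pursue one goal. Work on omniprediction has since made a statement of this kind precise. One predictor, suitably post-processed, can compete with a set of classifiers for many losses at once [3]. For matching losses, whose symmetric members are the permissible ones, this takes only calibration and multiaccuracy [4], and a predictor built on several linear scores suffices [5]. Hu, Tian and Yang [5] asked whether one score is enough. Bateni et al. [6] proved with Brouwer's theorem that it is, over any compact convex set of coefficients. That theorem does not cover, for example, the exponential loss of AdaBoost.

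In this paper, we determine how far the phenomenon extends among smooth, strictly convex, decreasing losses, which we call *regular*. Call a family *compatible* if every convex set of classifiers has, on every sample, a member whose monotone recalibration does as well as the optimum of each surrogate over the set. Our main result is that two regular losses are compatible if and only if the ratio of their total weights is an operator monotone function, in the sense of Löwner [7], of the ratio of the slopes of their links. Ordinary monotonicity is not enough, although no matrix appears in the problem. When the condition holds, any two classifiers have an average which, once recalibrated, is as good as the first for the first loss and as good as the second for the second.

The two simplest operator monotone functions correspond to the two kinds of classifiers in [2]. Constants cover the permissible surrogates used for linear separators. The identity covers losses that induce the same splitting criterion for decision trees, which is the equivalence that Nguyen, Wainwright and Jordan found for quantizers [8]. The other operator monotone functions give compatible pairs of a new kind. If raw, unrestricted scores are compared instead, the invariant is just the link [9].

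For unconstrained linear separators, we prove that the same condition is necessary, except that the function need only be defined on the values taken by the ratio of slopes. This suffices to classify, with or without constraints, all compatible families whose links can have arbitrary slopes at any three points. Arbitrary families of three or more losses are not classified here.

Section 2 sets the definitions, and Section 3 treats surrogates with a common total weight. Section 4 proves the characterizations. Section 5 works out examples, and Section 6 concludes.

## 2 DEFINITIONS

An example is a pair $(o,y)$ with $y\in\{0,1\}$, and we let $y^*=2y-1$. A sample is a finite list of $m$ examples. A classifier $H$ maps observations to $\mathbb R$. It is a linear separator (LS) when it is a linear combination of finitely many given features. The surrogate attached to a loss $F$ is
$$\varepsilon_F(H)=\sum_i F\big(y_i^*H(o_i)\big).$$

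We say that $F:\mathbb R\to(0,\infty)$ is **regular** if it is twice continuously differentiable and $F'<0<F''$. The exponential, logistic and Matsushita losses are regular. The hinge and squared losses are not. All losses below are regular.

The map $z\mapsto F'(-z)/(F'(z)+F'(-z))$ has a positive derivative and sends $\mathbb R$ onto $(0,1)$. Its inverse $f$ is the **link** of $F$ (see [10] for this parametrization). Boosting gives an example the weight $-F'(y^*H(o))$, and we call
$$\kappa(t)=-F'(f(t))-F'(-f(t)),\qquad t\in(0,1),$$
the **total weight** of $F$. We have $f(1-t)=-f(t)$, $\kappa(1-t)=\kappa(t)$, and
$$\frac{d}{dz}F(y^*z)\Big|_{z=f(t)}=\kappa(t)(t-y).\tag{1}$$
By convexity, (1) is increasing in $t$ for both labels.

The loss of a probability estimate $p$, when the proportion of positive examples is $\eta$, is
$$\ell_F(\eta,p)=\eta F(f(p))+(1-\eta)F(-f(p)).$$
We extend it by continuity to $p\in[0,1]$, with values in $[0,\infty]$. From (1),
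$$\partial_p\,\ell_F(\eta,p)=\kappa(p)(p-\eta)f'(p),\tag{2}$$
so its unique minimum is at $p=\eta$. For a $[0,1]$-valued prediction $p$, we let $L_F(p)=\sum_i\ell_F(y_i,p(o_i))$. Thus $\varepsilon_F(H)=L_F(f^{-1}\circ H)$. When losses are indexed, we put the same index on $f,\kappa,\ell,L$ and $\varepsilon$.

**Definition 1.** *Let $\mathcal F$ be a family of losses and $\mathcal C$ a set of classifiers. On a given sample, $H\in\mathcal C$ is a **common minimizer** of $\mathcal F$ over $\mathcal C$ if some nondecreasing $u:\mathbb R\to[0,1]$ satisfies*
$$L_F(u\circ H)\le\inf_{G\in\mathcal C}\varepsilon_F(G),\qquad\forall F\in\mathcal F.$$
*The family is **compatible** if it has a common minimizer on every sample, over every nonempty convex $\mathcal C$.*

Some recalibration is unavoidable, since losses with different links already have different optimal scores on a single observation. Letting $u$ depend on $F$ would change nothing, because isotonic regression is optimal for all proper losses at once [11].

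## 3 SURROGATES WITH A COMMON TOTAL WEIGHT

We first reduce Definition 1 to a comparison with finitely many classifiers.

**Lemma 1.** *Fix a sample and a nonempty $\mathcal C$. Suppose that for all distinct $F_1,\dots,F_n\in\mathcal F$ and all $H_1,\dots,H_n\in\mathcal C$, there are $H\in\mathcal C$ and a nondecreasing $u$ with $L_j(u\circ H)\le\varepsilon_j(H_j)$ for every $j$. Then $\mathcal F$ has a common minimizer over $\mathcal C$.*

**Proof.** For fixed $H$, the vectors $(u(H(o_i)))_i$ form a closed polytope in $[0,1]^m$, which depends only on the weak order that $H$ induces on the sample. The union $\mathcal P$ of these polytopes over $\mathcal C$ is therefore compact. The sets $\{p\in\mathcal P:L_F(p)\le\varepsilon_F(G)\}$, for $F\in\mathcal F$ and $G\in\mathcal C$, are closed and have the finite intersection property. Hence they have a common point. ∎

**Theorem 1.** *Any family of regular losses with proportional total weights is compatible.*

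**Proof.** After multiplying the losses by constants, they share one $\kappa$. Take $F_j,H_j$ as in Lemma 1. For $\boldsymbol\alpha$ in the probability simplex, let
$$p_{\boldsymbol\alpha}=\Big(\sum_j\alpha_jf_j\Big)^{-1}\circ\sum_j\alpha_jH_j .$$
On an example $(o,y)$, with $p=p_{\boldsymbol\alpha}(o)$, convexity and (1) give
$$\ell_j(y,p)-F_j(y^*H_j(o))\le\kappa(p)(p-y)\big(f_j(p)-H_j(o)\big).$$
The right-hand sides, weighted by $\alpha_j$, sum to zero. So each $\boldsymbol\alpha$ belongs to the closed set $\{\boldsymbol\alpha:L_j(p_{\boldsymbol\alpha})\le\varepsilon_j(H_j)\}$ for some $j$ with $\alpha_j>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma [12], closed sets that cover a simplex in this way have a common point. Lemma 1 concludes. ∎

In [2], the loss with permissible generator $\phi$ is a positive affine transform of $\phi^\star(-z)$, where $\phi^\star$ is the Legendre conjugate. Its link is $\phi'$, and its total weight is constant because $\phi^\star(z)-\phi^\star(-z)=z$. Conversely, if $\kappa$ is constant, then $\phi(t)=-\ell_F(t,t)/\kappa$ is permissible, $\phi'=f$, and $F(z)-\kappa\phi^\star(-z)$ is constant. Up to positive affine transforms, the regular permissible losses are thus those with constant $\kappa$. That case of Theorem 1 is in substance the existence theorem of [6].

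## 4 COMPATIBILITY OF ANY TWO REGULAR SURROGATES

### 4.1 Definitions and Main Result

A function $g$ is **operator monotone** on an interval if $g(X)\preceq g(Y)$ for all Hermitian matrices $X\preceq Y$, of any size, with spectra in that interval. We use two classical facts [7], [13, Chapters 6, 7 and 12].

**F1.** A nonconstant function is operator monotone on an open interval if and only if it continues analytically to a map of the upper half-plane into itself.

**F2.** A function $g:(0,\infty)\to(0,\infty)$ is operator monotone if and only if $1/g(1+x)=\sigma_\mu(x)$ for a nonzero finite measure $\mu\ge0$ on $[0,1]$, where
$$\sigma_\mu(x)=\int\frac{d\mu(s)}{1+sx},\qquad x>-1 .$$

For two losses $F_0,F_1$, we define on $(0,1)$
$$r=f_1'/f_0',\qquad\tau=r-1,\qquad k=\kappa_1/\kappa_0,\qquad f_s=(1-s)f_0+sf_1,$$
so that $f_s'=(1+s\tau)f_0'$. The **blend** of two classifiers $H_0,H_1$ averages both their scores and their links:
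$$p_s=f_s^{-1}\circ\big((1-s)H_0+sH_1\big),\qquad s\in[0,1].\tag{3}$$

**Theorem 2.** *For regular losses $F_0,F_1$, the following are equivalent.*

1. *The pair is compatible.*
2. *On every sample with two features, the pair has a common minimizer over the LS with nonnegative coefficients.*
3. *For every sample and all classifiers $H_0,H_1$, some blend satisfies $L_0(p_s)\le\varepsilon_0(H_0)$ and $L_1(p_s)\le\varepsilon_1(H_1)$.*
4. *There is an operator monotone $g:(0,\infty)\to(0,\infty)$ such that*
$$\frac{\kappa_0(t)}{\kappa_1(t)}=g\!\left(\frac{f_1'(t)}{f_0'(t)}\right),\qquad\forall t\in(0,1).\tag{4}$$

Lemma 1 gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. By F2, statement 4 says that $k=\sigma_\mu(\tau)$ for some $\mu$. We prove $4\Rightarrow3$ in Section 4.2 and $2\Rightarrow4$ in Section 4.3.

### 4.2 Sufficiency

The proof of Theorem 1 bounds a combination of the regrets at a single blend. When $k$ is not constant, we use an inequality that ties together the regrets at several blends.

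Fix $n\ge1$ and numbers
$$0=a_0<b_1<a_1<\dots<b_n<a_n<b_{n+1}=1 .$$
Let $P(x)=\prod_{i=1}^n(1+b_ix)$ and $Q(x)=\prod_{i=1}^n(1+a_ix)$. Pick **nodes** $d_j\in[a_j,b_{j+1}]\cap(0,1)$ for $j=0,\dots,n$, and let $D(x)=\prod_{j}(1+d_jx)$. Partial fractions give
$$\frac PD=\sum_j\frac{A_j}{1+d_jx},\qquad\frac QD=\sum_j\frac{B_j}{1+d_jx},\tag{5}$$
with
$$A_j=\frac{\prod_{i=1}^n(d_j-b_i)}{\prod_{l\ne j}(d_j-d_l)},\qquad B_j=\frac{\prod_{i=1}^n(d_j-a_i)}{\prod_{l\ne j}(d_j-d_l)} .$$
By interlacing, $A_j,B_j\ge0$. Moreover, $A_j=0$ if $d_j=b_{j+1}$, $B_j=0$ if $d_j=a_j$, and $\sum_jA_j=1$.

**Lemma 2.** *Let $f_0,f_1$ have continuous positive derivatives on a compact interval $\mathbb K$, and let $\tau=f_1'/f_0'-1$. Let $v_0,v_1$ be continuous and nondecreasing on $\mathbb K$, both positive or both negative, with $v_1=v_0P(\tau)/Q(\tau)$. Given $p_0,p_1\in\mathbb K$, define $p_s\in\mathbb K$ and $\Delta_e(s)$, for $s\in[0,1]$ and $e\in\{0,1\}$, by*
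$$f_s(p_s)=(1-s)f_0(p_0)+sf_1(p_1),\qquad\Delta_e(s)=\int_{p_e}^{p_s}v_e\,f_e'\,dt .$$
*Then, for every choice of nodes,*
$$\sum_{j=0}^n\left(\frac{A_j}{d_j}\,\Delta_0(d_j)+\frac{B_j}{1-d_j}\,\Delta_1(d_j)\right)\le0 .\tag{6}$$

**Proof.** By continuity, we may assume that $a_j<d_j<b_{j+1}$ for all $j$.

*Step 1: a potential.* Let
$$w_s(t)=\min\{0,\,f_s(t)-f_s(p_s)\},\qquad\Gamma_s=w_s-(1-s)w_0-sw_1 .$$
Since $f_s(t)-f_s(p_s)$ is affine in $s$, the map $s\mapsto\Gamma_s(t)$ is concave and vanishes at $0$ and $1$. Therefore
$$\Gamma_s\ge0,\qquad\frac{\Gamma_s}{1-s}\ \text{is nondecreasing in }s,\qquad\frac{\Gamma_s}{s}\ \text{is nonincreasing in }s.\tag{7}$$
Also, $\Gamma_s$ vanishes at both ends of $\mathbb K$, where $f_s(t)-f_s(p_s)$ keeps one sign for all $s$.

Almost everywhere, $w_s'=(1+s\tau)f_0'\,1_{t<p_s}$. With $E=w_1'-(1+\tau)w_0'$, this yields
$$\Delta_0(s)=\int_{\mathbb K}v_0\Big(\frac{w_s'}{1+s\tau}-w_0'\Big)=\int_{\mathbb K}v_0\,\frac{\Gamma_s'+sE}{1+s\tau},$$
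$$\Delta_1(s)=\int_{\mathbb K}v_1\Big(\frac{(1+\tau)w_s'}{1+s\tau}-w_1'\Big)=\int_{\mathbb K}v_1\,\frac{(1+\tau)\Gamma_s'-(1-s)E}{1+s\tau}.$$
By (5), the coefficient of $E$ in (6) is $(v_0P(\tau)-v_1Q(\tau))/D(\tau)=0$. The left-hand side of (6) thus equals
$$\int_{\mathbb K}v_0(t)\,(\partial_1N)(t,\tau(t))\,dt,\tag{8}$$
where $\partial_1$ is the derivative in the first argument and
$$N(t,x)=\sum_j\frac{\Gamma_{d_j}(t)}{1+d_jx}\left(\frac{A_j}{d_j}+\frac{B_j(1+x)}{1-d_j}\,\frac{P(x)}{Q(x)}\right).$$
For $x>-1$, we have $N\ge0$, and $N(\cdot,x)$ vanishes at both ends of $\mathbb K$.

*Step 2: for fixed $t$, $N$ is nonincreasing and $NQ/P$ is nondecreasing in $x>-1$.* At $x=-1/d_j$, we have $A_jQ=B_jP$ and $(1+x)/(1-d_j)=-1/d_j$, so the $j$th bracket vanishes. Hence $M=NQ$ is a polynomial in $x$ of degree at most $n$.

At $x=-1/a_i$, (5) gives $\sum_jB_j/(d_j-a_i)=0$. Using this and (7),
$$\frac MP\Big(-\frac1{a_i}\Big)=(1-a_i)\sum_j\frac{B_j}{d_j-a_i}\left(\frac{\Gamma_{d_j}}{1-d_j}-\frac{\Gamma_{a_i}}{1-a_i}\right)\ge0 .\tag{9}$$
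In the same way, $\sum_jA_j/(b_i-d_j)=0$, and
$$\frac MQ\Big(-\frac1{b_i}\Big)=b_i\sum_j\frac{A_j}{b_i-d_j}\left(\frac{\Gamma_{d_j}}{d_j}-\frac{\Gamma_{b_i}}{b_i}\right)\ge0 .\tag{10}$$

Expand $P/Q$ and $M/Q$ over the functions $1$ and $1/(1+a_ix)$, $1\le i\le n$. With products over $1\le l\le n$, the $i$th coefficient of $P/Q$ is
$$\frac{\prod_l(a_i-b_l)}{a_i\prod_{l\ne i}(a_i-a_l)}>0 .$$
That of $M/Q$ is this number times (9). So $N=M/Q$ is nonincreasing. Likewise, the coefficient of $1/(1+b_ix)$ in $Q/P$ is
$$\frac{\prod_l(b_i-a_l)}{b_i\prod_{l\ne i}(b_i-b_l)}<0 ,$$
and that of $M/P$ is this number times (10). So $NQ/P=M/P$ is nondecreasing.

*Step 3: summation.* Let
$$\Psi(t,t')=v_0(t')\,N(t,\tau(t'))=v_1(t')\,(NQ/P)(t,\tau(t')).$$
We claim that $\Psi$ is nondecreasing in its second argument. Let $t'<t''$, and suppose first that $v_0,v_1>0$. If $\tau(t'')\le\tau(t')$, neither of the nonnegative factors in the first expression decreases from $t'$ to $t''$. Otherwise, the same holds for the second expression. When $v_0,v_1<0$, the functions $|v_e|$ are nonincreasing. Then $|\Psi|$ does not increase, by the first expression if $\tau(t'')\ge\tau(t')$ and by the second otherwise. This proves the claim.

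The functions $\Gamma_{d_j}$ are Lipschitz and the other factors in (8) are continuous. So (8) is the limit, over partitions $(t_l)$ of $\mathbb K$ with vanishing mesh, of
$$\sum_l\big(\Psi(t_{l+1},t_l)-\Psi(t_l,t_l)\big)\le\sum_l\big(\Psi(t_{l+1},t_{l+1})-\Psi(t_l,t_l)\big)=0 .\qquad∎$$

**Proof of $4\Rightarrow3$.** Let $k=\sigma_\mu(\tau)$. If $\mu$ is carried by $\{0\}$, then $k$ is constant and the proof of Theorem 1 provides the blend. We exclude this case.

Let $\mathbb K\subset(0,1)$ be a compact interval that contains all $p_0(o_i)$ and $p_1(o_i)$. On an example with label $y$, put $v_e(t)=\kappa_e(t)(t-y)$. These functions are increasing and of one sign. By (2), the regret
$$R_e(s)=L_e(p_s)-\varepsilon_e(H_e)$$
is the sum of the quantities $\Delta_e(s)$ over the examples.

Suppose first that the support of $\mu$ is a finite set $0=a_0<a_1<\dots<a_n<1$. The function
$$\frac{\sigma_\mu(-1/s)}{s}=\sum_{i=0}^n\frac{\mu(\{a_i\})}{s-a_i}$$
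has a zero $b_i$ in each interval $(a_{i-1},a_i)$. Hence $\sigma_\mu=\sigma_\mu(0)P/Q$. After dividing $v_1$ by $\sigma_\mu(0)$, Lemma 2 applies to every example, and (6) holds with $R_e$ in place of $\Delta_e$.

Assume that no blend works. The relatively open sets $\mathbb O_e=\{s:R_e(s)>0\}$ then cover $[0,1]$, with $0\notin\mathbb O_0$ and $1\notin\mathbb O_1$. We choose the nodes as follows.

- If $a_j\in\mathbb O_0$, take $d_j=a_j$. Then $B_j=0$.
- Otherwise, if $b_{j+1}\in\mathbb O_1$, take $d_j=b_{j+1}$. Then $A_j=0$.
- Otherwise, $a_j\in\mathbb O_1$ and $b_{j+1}\in\mathbb O_0$. Since $[a_j,b_{j+1}]$ is connected, it contains some $d_j\in\mathbb O_0\cap\mathbb O_1$.

In all cases $d_j\in(0,1)$. Every regret that has a nonzero coefficient in (6) is now positive, and some $A_j$ is nonzero. This contradicts (6).

A general $\mu$ is the weak limit of measures $\mu_\nu$ of the above form. The functions $\sigma_{\mu_\nu}$ and $\sigma_\mu$ are strictly decreasing, and $\sigma_{\mu_\nu}\to\sigma_\mu$ locally uniformly on $(-1,\infty)$. For large $\nu$, the function $\tau_\nu=\sigma_{\mu_\nu}^{-1}\circ k$ is thus defined and continuous on $\mathbb K$, and $\tau_\nu\to\tau$ uniformly.

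Replace $f_1$ by a primitive of $(1+\tau_\nu)f_0'$, and keep $f_0,v_0,v_1,p_0,p_1$. The preceding argument used only the hypotheses of Lemma 2, so it gives some $s_\nu$ at which both modified regrets are nonpositive. Along a subsequence, $s_\nu\to s$. On each example, the blend is the unique root $p$ of
$$(1-s)\int_{p_0}^pf_0'+s\int_{p_1}^pf_1'=0 .$$
The modified blends therefore converge to $p_s$, and the modified regrets to $R_0(s)$ and $R_1(s)$. Both are nonpositive. ∎

### 4.3 Necessity

We now take observations in $\mathbb R^2$, with the two coordinates as features $H_0,H_1$, and let $\boldsymbol z(t)=(f_0(t),f_1(t))$. Heavy examples on this curve will force the recalibration to be that of (3). A few light examples near the curve will then test (4).

Fix a compact interval $\mathbb K\subset(0,1)$, interior points $t_1,\dots,t_n$ of $\mathbb K$, and reals $c_1,\dots,c_n$. We write $\tau_j=\tau(t_j)$ and $k_j=k(t_j)$. For $\gamma,\delta>0$, the $j$th **probe** is the observation
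$$\boldsymbol o_j=\boldsymbol z(t_j)+\big(0,\ \delta c_j/\kappa_0(t_j)\big),$$
with weight one and a proportion $\eta_j=t_j-\gamma$ of positive examples. Predictions $q_1,\dots,q_n$ on the probes have regrets
$$R_e=\sum_j\Big(\ell_e(\eta_j,q_j)-\ell_e\big(\eta_j,f_e^{-1}(H_e(\boldsymbol o_j))\big)\Big),\qquad e=0,1 .$$

**Lemma 3.** *Let $\mathcal A$ be $\mathbb R_+^2$ or $\mathbb R^2$. Suppose that $F_0,F_1$ have a common minimizer over the LS with coefficients in $\mathcal A$, on every sample in $\mathbb R^2$. Then there is $\gamma>0$ such that, for every $\delta>0$, some unit vector $\boldsymbol\alpha\in\mathcal A$ and some $q_1,\dots,q_n\in\mathbb K$ satisfy $R_0\le0$, $R_1\le0$, and*
$$\langle\boldsymbol\alpha,\boldsymbol z(\cdot)\rangle\text{ is nondecreasing on }\mathbb K,\qquad\langle\boldsymbol\alpha,\boldsymbol z(q_j)\rangle=\langle\boldsymbol\alpha,\boldsymbol o_j\rangle\quad\forall j.\tag{11}$$

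**Proof.** On every sample, some recalibrated LS has nonpositive regrets against $H_0$ for $F_0$ and against $H_1$ for $F_1$. This extends to positive rational weights by repeating examples. It extends to positive real weights by the compactness of the set $\mathcal P$ of Lemma 1.

Choose $\gamma$ so small that all $\eta_j$ are interior to $\mathbb K$ and
$$\sum_j\big(\ell_0(\eta_j,t_j)-\ell_0(\eta_j,\eta_j)\big)<\min_j\ \min_{q\notin\operatorname{int}\mathbb K}\big(\ell_0(\eta_j,q)-\ell_0(\eta_j,\eta_j)\big).$$
This is possible by (2): as $\gamma\to0$, the left side vanishes and the right side has a positive limit. Now $R_0\le0$ forces every $q_j$ into the interior of $\mathbb K$.

Let $\mathbb K_\nu$ be increasing finite subsets of $\mathbb K$ with dense union. For each $t\in\mathbb K_\nu$, add to the probes the observation $\boldsymbol z(t)$, with weight $\nu$ and a proportion $t$ of positive examples. On this sample, let $(\boldsymbol\alpha_\nu,u_\nu)$ have nonpositive regrets. We may take $\|\boldsymbol\alpha_\nu\|=1$, since a constant prediction is a monotone function of any score.

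On each added observation, $H_e$ attains the least possible value of $\ell_e$. Hence both regrets on the probes are nonpositive. Moreover, the excess of $\ell_0$ at each added observation is $O(1/\nu)$, because the gain on the probes is bounded. It follows that
$$u_\nu(\langle\boldsymbol\alpha_\nu,\boldsymbol z(t)\rangle)\to t\quad\text{for every grid point }t .$$

Pass to a subsequence along which $\boldsymbol\alpha_\nu\to\boldsymbol\alpha$ and the predictions on the probes converge to some $q_j$. Then $R_0,R_1\le0$. Each $u_\nu$ is nondecreasing, so strict inequalities between predictions carry over to scores. In the limit, grid points $t<t'$ satisfy $\langle\boldsymbol\alpha,\boldsymbol z(t)\rangle\le\langle\boldsymbol\alpha,\boldsymbol z(t')\rangle$, and $\langle\boldsymbol\alpha,\boldsymbol o_j\rangle$ lies between these two values whenever $t<q_j<t'$. Density and continuity give (11). ∎

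**Lemma 4.** *In the setting of Lemma 3, let $\mathbb J\subset\mathbb R$ be compact, with $1+s\tau_j>0$ for all $s\in\mathbb J$ and all $j$. Suppose that every unit $\boldsymbol\alpha\in\mathcal A$ for which $\langle\boldsymbol\alpha,\boldsymbol z(\cdot)\rangle$ is nondecreasing on $\mathbb K$ is a positive multiple of some $(1-s,s)$, $s\in\mathbb J$. Then some $s\in\mathbb J$ makes both of the following nonpositive:*
$$\rho_0(s)=s\sum_j\frac{c_j}{1+s\tau_j},\qquad\rho_1(s)=(s-1)\sum_j\frac{c_jk_j}{1+s\tau_j}.$$

**Proof.** Apply Lemma 3, and let $s=s(\delta)\in\mathbb J$ correspond to $\boldsymbol\alpha$. Then (11) reads $f_s(q_j)=f_s(t_j)+s\delta c_j/\kappa_0(t_j)$. The function $f_s$ is nondecreasing on $\mathbb K$. On a fixed neighborhood of $t_j$, its derivative is bounded below by a positive constant, uniformly in $s\in\mathbb J$. Hence, uniformly in $s$,
$$q_j=t_j+\frac{s\,\delta c_j}{\kappa_0(t_j)f_0'(t_j)(1+s\tau_j)}+o(\delta).$$
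At $t_j$, the derivative of $\ell_e(\eta_j,\cdot)$ with respect to the score is $\gamma\kappa_e(t_j)$. So $R_0=\gamma\delta\rho_0(s)+o(\delta)$, and
$$R_1=\gamma\delta\sum_jc_jk_j\Big(\frac{s(1+\tau_j)}{1+s\tau_j}-1\Big)+o(\delta)=\gamma\delta\rho_1(s)+o(\delta).$$
Any limit point of $s(\delta)$ as $\delta\to0$ has the required property. ∎

**Proof of $2\Rightarrow4$.** Suppose that no $\mu$ satisfies $k=\sigma_\mu(\tau)$. The measures that satisfy this identity at one given point have bounded mass and form a weakly compact set. So there are finitely many points $t_1,\dots,t_n$ at which it cannot hold simultaneously.

The vectors $(\sigma_\mu(\tau_j))_j$, $\mu\ge0$, form a convex cone. It is closed, because it is generated by a compact subset of the open positive orthant. Separating $(k_j)_j$ from this cone, and then increasing $c_1$ slightly, we obtain reals $c_j$ with
$$\sum_jc_jk_j<0<\sum_j\frac{c_j}{1+s\tau_j},\qquad\forall s\in[0,1].$$
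Thus $\rho_0>0$ on $(0,1]$ and $\rho_1(0)>0$. This contradicts Lemma 4 with $\mathcal A=\mathbb R_+^2$ and $\mathbb J=[0,1]$, and completes the proof of Theorem 2. ∎

### 4.4 Unconstrained Linear Separators

Condition (4) is sufficient over the set of all LS, since that set is convex. The counterexamples above use nonnegative coefficients. We now show that operator monotonicity does not come from this restriction.

**Theorem 3.** *Suppose that regular losses $F_0,F_1$ have a common minimizer over all LS, on every sample with two features. Then (4) holds for some continuous $g$ defined on the range of $r$ and operator monotone on the interior of this range.*

**Proof.** Rescaling the argument of $F_1$ multiplies $r$ and $k$ by constants, and affects neither the hypothesis nor the conclusion.

*Step 1: $k$ is constant on every open interval on which $r$ is constant.* Rescale so that $r=1$ on the interval, and suppose that $k_1\ne k_2$ at two of its points $t_1,t_2$. Take $\mathbb K$ inside the interval, and $c_1,c_2$ with $\sum_jc_jk_j<0<\sum_jc_j$. Apply Lemma 3 with $\mathcal A=\mathbb R^2$.

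On $\mathbb K$, the difference $f_1-f_0$ is constant, so (11) gives $\alpha_0+\alpha_1\ge0$. If this sum were zero, $\langle\boldsymbol\alpha,\boldsymbol z(\cdot)\rangle$ would be constant on $\mathbb K$, and (11) would give $\alpha_1c_j=0$ for both $j$, which is impossible. So $\boldsymbol\alpha$ is a positive multiple of some $(1-s,s)$, and
$$f_e(q_j)=f_e(t_j)+s\delta c_j/\kappa_0(t_j),\qquad e=0,1.$$
Convexity of the losses in the score now gives
$$R_0\ge s\,\delta\gamma\sum_jc_j,\qquad R_1\ge(s-1)\,\delta\Big(\gamma\sum_jc_jk_j+o(1)\Big),$$
where $o(1)$ does not depend on $s$. For small $\delta$, these force $s\le0$ and $s\ge1$, a contradiction. This proves the theorem when $r$ is constant.

*Step 2: interior values.* Let $r$ be nonconstant, let $\mathbb I$ be the interior of its range, and rescale so that $1\in\mathbb I$. Let $\mathbb T=r^{-1}(\mathbb I)$ and
$$\mathbb J=\{s:1+s\tau(t)\ge0\ \ \forall t\in(0,1)\}.$$
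This is a compact interval, and $1+s\tau(t)>0$ on $\mathbb J\times\mathbb T$. Fix $t_1,t_2\in\mathbb T$ with $\tau_1=0<\tau_2$. We claim that some finite measure $\mu\ge0$ on $\mathbb J$ satisfies
$$k(t)=k_1-\int\frac{\tau(t)}{1+s\tau(t)}\,d\mu(s),\qquad\forall t\in\mathbb T.\tag{12}$$

The identity at $t_2$ bounds the mass of $\mu$. If the claim fails, it therefore fails on a finite set $t_1,\dots,t_n$. The vectors $(\tau_j/(1+s\tau_j))_{j\ge2}$, $s\in\mathbb J$, form a compact set with positive first coordinate, so they generate a closed convex cone. Separate $(k_1-k_j)_{j\ge2}$ from this cone, decrease $c_2$ slightly, and put $c_1=-\sum_{j\ge2}c_j$. We get
$$\sum_jc_j=0,\qquad\sum_jc_jk_j<0,\qquad\sum_j\frac{c_j\tau_j}{1+s\tau_j}<0\quad\forall s\in\mathbb J .$$
Then $\rho_1(0)>0$, and for $s\in\mathbb J\setminus\{0\}$,
$$\rho_0(s)=-s^2\sum_j\frac{c_j\tau_j}{1+s\tau_j}>0.$$

As $\mathbb K$ increases to $(0,1)$, the sets $\mathbb J_{\mathbb K}=\{s:1+s\tau\ge0\text{ on }\mathbb K\}$ are eventually compact and decrease to $\mathbb J$. For $\mathbb K$ large enough, we thus have $1+s\tau_j>0$ and $\max\{\rho_0,\rho_1\}>0$ on $\mathbb J_{\mathbb K}$, and $1$ is interior to $r(\mathbb K)$. A unit $\boldsymbol\alpha$ with $\alpha_0+\alpha_1r\ge0$ on $\mathbb K$ then has $\alpha_0+\alpha_1>0$, so it is a positive multiple of some $(1-s,s)$ with $s\in\mathbb J_{\mathbb K}$. This contradicts Lemma 4 and proves (12).

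By (12), $k$ is a function of $r$ on $\mathbb T$. This function is either constant or maps the upper half-plane into the lower one. By F1, its reciprocal $g$ is operator monotone on $\mathbb I$.

*Step 3: extreme values.* Let $r(t)$ be an endpoint of $\mathbb I$. By Step 1, $k$ is constant on the connected component of $t$ in its level set of $r$. Since $r$ is nonconstant, this component has an endpoint in $(0,1)$, which is a limit of points of $\mathbb T$. So $1/k(t)$ is the limit of the monotone function $g$ at $r(t)$. ∎

### 4.5 Complete Families

Call a family **complete** if, for any three distinct points of $(0,1/2)$ and any three positive numbers, some member has slopes $f'$ at these points proportional to these numbers. Call **weight class** of $F$ the set of all regular losses whose total weight is proportional to that of $F$.

Every weight class is complete. Indeed, change $f'$ on a compact subset of $(0,1)$, keeping it continuous, positive and symmetric about $1/2$, and let $\tilde f$ be its primitive that vanishes at $1/2$. Then
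$$\tilde F(\tilde f(t))=\int_t^1\kappa(x)(1-x)\tilde f'(x)\,dx\tag{13}$$
defines a regular loss with link $\tilde f$ and total weight $\kappa$.

**Theorem 4.** *For a complete family of regular losses, the following are equivalent.*

1. *The family is compatible.*
2. *Any two members have a common minimizer over all LS, on every sample with two features.*
3. *The family lies in one weight class.*

*In particular, no regular loss can be added to a weight class without destroying compatibility, even over unconstrained LS.*

**Proof.** Theorem 1 gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. Assume 2. For distinct $t,t'\in(0,1/2)$ and $x\in\mathbb R$, let
$$\Lambda_{tt'}(x)=\log\frac{\kappa(t)}{\kappa(t')}\qquad\text{for any member with}\quad\log\frac{f'(t)}{f'(t')}=x .$$
Two such members have $r(t)=r(t')$, hence $k(t)=k(t')$ by Theorem 3. So $\Lambda_{tt'}$ is well defined. Completeness gives, for a third point $t''$,
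$$\Lambda_{tt'}(x)+\Lambda_{t't''}(x')=\Lambda_{tt''}(x+x'),\qquad\forall x,x'\in\mathbb R.$$
Setting $x=0$ and then $x'=0$ shows that the three functions differ by constants. Therefore $\Lambda_{tt'}-\Lambda_{tt'}(0)$ is additive. It is also bounded, because for $t<t'$ the monotonicity of (1) yields
$$\frac{1-t'}{1-t}\le\frac{\kappa(t)}{\kappa(t')}\le\frac{t'}{t}.$$
A bounded additive function is zero, so $\kappa(t)/\kappa(t')$ is the same for all members. Symmetry and continuity of $\kappa$ give 3. The last assertion follows because any family that contains a weight class is complete. ∎

The regular permissible losses, with their positive affine transforms, are thus a maximal compatible family. The exponential loss belongs to a different one, made of the losses for which $F'(z)F'(-z)$ is constant.

## 5 EXAMPLES

### 5.1 Decision Trees

The splitting criterion that $F$ induces on decision trees is $t\mapsto\ell_F(t,t)$, whose second derivative is $-\kappa f'$. Condition (4) with $g(r)=cr$ therefore says that the two criteria agree up to a positive affine transform. Compatibility is elementary in this case: after recalibration the two losses are equivalent, and the better of $H_0,H_1$ serves both.

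### 5.2 Power Losses

For $\theta\ge0$, $\lambda\ge1$ and $\theta+\lambda<2$, formula (13) defines a regular loss with
$$\kappa(t)=(t(1-t))^{-\theta},\qquad f'(t)=(t(1-t))^{-\lambda}.$$
Up to rescaling the loss and its argument, this set contains the following.

| Loss | $F(z)$ | $\theta$ | $\lambda$ |
|---|---|---|---|
| Logistic | $\log(1+e^{-z})$ | $0$ | $1$ |
| Matsushita | $\sqrt{1+z^2}-z$ | $0$ | $3/2$ |
| Exponential | $e^{-z}$ | $1/2$ | $1$ |

**Corollary 1.** *Two power losses are compatible if and only if*
$$(\theta_0-\theta_1)(\theta_0+\lambda_0-\theta_1-\lambda_1)\le0 .$$
*Otherwise, they have no common minimizer over all LS on some sample with two features.*

**Proof.** If $\lambda_0=\lambda_1$, then $r$ is constant, and Theorems 2 and 3 both reduce to $\theta_0=\theta_1$. Otherwise, $\kappa_0/\kappa_1=r^\beta$ with $\beta=(\theta_1-\theta_0)/(\lambda_0-\lambda_1)$. By F1, $r^\beta$ is operator monotone on an open subinterval of $(0,\infty)$ if and only if $0\le\beta\le1$, whichever subinterval is chosen. This is the stated inequality, so Theorems 2 and 3 conclude. ∎

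The exponential loss is thus compatible with the permissible power loss $(0,\lambda)$ exactly when $\lambda\ge3/2$, and Matsushita's loss is the threshold. For $\lambda>3/2$, the pair is compatible although it shares neither a total weight nor a splitting criterion. For $1<\lambda<3/2$, the function $g$ is increasing, yet the pair is incompatible.

### 5.3 The Exponential and Logistic Losses

These two losses have proportional links, and one is often regarded as an approximation of the other [14], [2]. By Corollary 1, they are incompatible. The conflict can also be large.

**Lemma 5.** *There are samples with two features and arbitrarily large size $m$ on which every LS, under every monotone recalibration, has an exponential or a logistic surrogate that is $\Omega(m^{1/4}/\log m)$ times its infimum over all LS.*

**Proof.** Let $N$ be large, $\omega=\log N$ and $n=\lceil N^{1/4}\omega\rceil$. Take $N$ positive examples at $(1,1)$, one negative example at $(0,1)$, $n$ positive examples at $(-1/\omega,0)$ and $n$ negative examples at $(1/\omega,0)$. The coefficients $(\omega,0)$ give an exponential surrogate of $2+2en$. The coefficients $(-\omega^2,\omega^2+\omega)$ give a logistic surrogate of $O(\omega^2)$.

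If the first coefficient of an LS is nonnegative, the $n$ positive examples score no higher than the $n$ negative ones. The recalibrated logistic surrogate is then at least $n\log4$. If it is negative, the $N$ positive examples score lower than the single negative one. The recalibrated exponential surrogate is then at least $\min_z(Ne^{-z}+e^z)=2\sqrt N$. Both ratios are $\Omega(N^{1/4}/\omega)$, and $m\sim N$. ∎

## 6 CONCLUSION

The permissible surrogates of [2] can be minimized by one classifier because they share a total weight. Among regular losses, every weight class has this property and is maximal for it, and every complete compatible family lies in such a class. For two regular losses, compatibility over all convex sets of classifiers is characterized exactly by operator monotonicity.

Two questions remain. For unconstrained linear separators, the sufficient condition of Theorem 2 and the necessary condition of Theorem 3 differ in the domain of $g$. They agree for power losses and whenever $f_1'/f_0'$ takes all positive values, but we do not know the exact condition in general. We also do not know a criterion for arbitrary families of three or more losses.
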